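# Sharp smoothness thresholds for the white noise approximation in emission tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare positron emission tomography, where $n$ independent observations have a density proportional to the Radon transform of $f$, with its Gaussian white noise counterpart. The density $f$ lives on the unit ball of $\mathbb R^d$, is bounded above and away from zero there, and ranges over a ball of the Besov space $B^\beta_{p,q}$. For all $d\ge2$ and $1\le p,q\le\infty$ we find the number $\beta^*$ such that the two experiments are asymptotically equivalent in Le Cam's sense for $\beta>\beta^*$ and are not for $\beta<\beta^*$. For Sobolev classes, $\beta^*=3/4$ in the plane and $\beta^*=(d-1)/2$ for $d\ge3$. For Hölder classes, $\beta^*=\max\{1,d-2\}/2$. For $d\le3$ and $p\le2$ we show that equivalence also fails at $\beta=\beta^*$. Thresholds above $1/2$ are caused by the few observations whose hyperplanes graze the boundary.

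## 1. Introduction

We ask when the data of positron emission tomography (PET) can be replaced by a signal observed in Gaussian white noise. Let $d\ge2$, and let $X_1,\dots,X_n$ be independent with unknown density $f$ on the unit ball $\mathbb B\subset\mathbb R^d$. Independently, let $S_1,\dots,S_n$ be uniform on the sphere $\mathbb S^{d-1}$. Only the pairs $(S_i,U_i)$ with $U_i=\langle S_i,X_i\rangle$ are observed. Their density is proportional to the Radon transform $\mathcal R[f]$.

For $d=2$ this is the model of Johnstone and Silverman [10], who found global minimax rates. Cavalier [6] studied efficient estimation at a point. Brenner Miguel and Steck [2], whose paper is our starting point, obtained minimax and adaptive pointwise rates over Sobolev ellipsoids on $\mathbb R^d$ of smoothness $\beta>d/2$. They distinguish PET, a density problem, from computerised tomography, a regression problem. A parallel literature works in white noise from the outset, for instance Cavalier and Tsybakov [7], Kerkyacharian et al. [11] and Ingster et al. [9]. Asymptotic equivalence would connect the sampling model and white noise for all decision problems with bounded loss at once.

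For direct observations on an interval, Nussbaum [16] proved equivalence for densities bounded away from zero with Hölder smoothness above $1/2$. Brown and Zhang [4] showed that this value is sharp, and Brown et al. [3] gave a constructive proof. Mariucci [14] allowed a known small factor in the density, and Ray and Schmidt-Hieber [17, 18] determined how small the density may be. These results are one-dimensional. For Gaussian regression in $d$ variables, Reiß [19] proved equivalence for smoothness above $d/2$. We know of no published equivalence theorem for the model above.

Our main contribution is the exact smoothness threshold for PET on the ball, in every dimension and on the whole Besov scale, for densities bounded above and away from zero. For Sobolev classes it lies strictly below $d/2$. The likelihood is then built from functionals that are not uniformly bounded on the Sobolev ellipsoid, and we prove an equivalence criterion that allows this.

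Several ideas are borrowed. Localisation by sample splitting comes from [12, 16], and localisation in $\mathbb L^4$ from [17]. The Brownian embedding adapts Eldan, Mikulincer and Zhai [8]. Square roots of empirical Gram matrices appear in [19]. Our lower bound exploits the locations of the observations, in the spirit of [4].

The rest of this section fixes the notation. Section 2 states the upper and lower bounds on the Le Cam distance. Section 3 presents the criterion behind the upper bound. All proofs are in the Appendix.

**Radon transform.** Let $\lambda$ and $\sigma$ be the uniform distributions on $\mathbb B$ and $\mathbb S^{d-1}$. Densities on $\mathbb B$ refer to $\lambda$. A point $z=(s,u)$ of $\mathcal Z:=\mathbb S^{d-1}\times(-1,1)$ determines the disc $\{x\in\mathbb B:\langle x,s\rangle=u\}$, whose radius is
$$\psi=\psi(z):=\sqrt{1-u^2}.$$
Let $Tg(z):=\mathcal R[g\mathbf 1_{\mathbb B}](z)/\mathcal R[\mathbf 1_{\mathbb B}](z)$ be the average of $g$ over this disc. Let $\mu$ be the probability measure proportional to $\psi^{d-1}\sigma(ds)\,du$. Then $(S_i,U_i)$ has $\mu$-density $Tf$, because
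$$\int_{\mathcal Z}F\,Tg\,d\mu=\int_{\mathbb B}g(x)\int_{\mathbb S^{d-1}}F(s,\langle s,x\rangle)\,\sigma(ds)\,\lambda(dx).\tag{1.1}$$
Let $\mathrm{pr}_k$ project $\mathbb L^2(\lambda)$ onto the polynomials of degree $k$ that are orthogonal to all polynomials of lower degree. The singular value decomposition of the Radon transform [11, 13] gives
$$\|Tg\|_2^2\asymp\sum_{k\ge0}(k+1)^{1-d}\|\mathrm{pr}_kg\|_2^2.\tag{1.2}$$
Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters. Norms $\|\cdot\|_r$ of functions on $\mathbb B$, $\mathbb S^{d-1}$ and $\mathcal Z$ refer to $\lambda$, $\sigma$ and $\mu$.

**Statistical experiments.** Let $\mathcal E_n$ be the experiment generated by $(S_i,U_i)_{i\le n}$. In the experiment $\mathcal G_n$ one observes
$$dY=2\sqrt{Tf}\,d\mu+n^{-1/2}dW,\tag{1.3}$$
where $W$ is white noise on $\mathbb L^2(\mu)$. Linearising (1.3) at $f=1$ gives the model of [11].

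The deficiency $\delta(\mathcal E,\mathcal G)$ is the smallest worst-case total variation error with which a Markov kernel, not depending on $f$, turns the data of $\mathcal E$ into data of $\mathcal G$. Total variation takes values in $[0,1]$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Asymptotic equivalence means $\Delta(\mathcal E_n,\mathcal G_n)\to0$.

## 2. Equivalence theory

Fix $\beta,L>0$, $1\le p,q\le\infty$ and $0<c_0<1<C_0$. Let $B^\beta_{p,q}$ be the space of restrictions to $\mathbb B$ of the Besov space on $\mathbb R^d$. The parameter set of both experiments is
$$\mathcal F:=\Big\{f:\ \int f\,d\lambda=1,\quad c_0\le f\le C_0,\quad \|f-1\|_{B^\beta_{p,q}}\le L\Big\}.$$
The choice $p=q=2$ gives Sobolev ellipsoids, and $p=q=\infty$ gives Hölder–Zygmund balls. Set
$$\beta^*(d,p):=\begin{cases}\max\Big\{\dfrac12,\ \dfrac14+\dfrac1p,\ \dfrac3{2p}\Big\},&d=2,\\[3mm]\max\Big\{\dfrac d2-1+\dfrac1p,\ \dfrac{d-1}p\Big\},&d\ge3.\end{cases}$$

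**Theorem 2.1 (Upper bound on the Le Cam distance).** *If $\beta>\beta^*(d,p)$, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ on $\mathcal F$.*

The next result shows that $\beta^*$ cannot be lowered.

**Theorem 2.2 (Lower bound on the Le Cam distance).** *If $\beta<\beta^*(d,p)$, then $\liminf_n\delta(\mathcal G_n,\mathcal E_n)\ge1/2$ on $\mathcal F$.*

The two classical scales have the following thresholds.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Sobolev | $3/4$ | $1$ | $(d-1)/2$ |
| Hölder | $1/2$ | $1/2$ | $d/2-1$ |

In low dimensions we can also decide the critical case for $p\le2$. There no Gaussian shift model works, whatever its drift.

**Theorem 2.3 (Critical smoothness).** *Let $d\in\{2,3\}$, $p\le2$ and $\beta\le\beta^*(d,p)=(d+1)/(2p)$. Then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n')>0$ for every sequence of Gaussian shift experiments $\mathcal G_n'$ indexed by $\mathcal F$.*

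**Corollary 2.4.** *For $p=q=2$, the experiments $\mathcal E_n$ and $\mathcal G_n$ are asymptotically equivalent on $\mathcal F$ if and only if $\beta>3/4$ when $d=2$, and if and only if $\beta>1$ when $d=3$.*

The remaining cases with $\beta=\beta^*$ are left open.

**Remark 2.5.** Theorem 2.1 transfers tests, confidence sets and estimators with bounded loss in both directions. One kernel serves all of $\mathcal F$, so adaptivity over subclasses transfers too. On the ball, and for densities between $c_0$ and $C_0$, this covers the whole range $\beta>d/2$ considered in [2]. Unbounded losses, such as the squared error used there, do not transfer automatically.

**Remark 2.6.** Let $p\ge2$. By (1.2), a projection estimator of $Tf$ has squared $\mathbb L^2$-risk $O(k^d/n+k^{1-d-2\beta})$. This is $o(n^{-1/2})$ for suitable $k$ whenever $\beta>1/2$, in every dimension. In [16, 19] this speed marks the onset of equivalence. Theorem 2.2 shows that in tomography it is not sufficient. The additional obstructions are thin caps at the boundary for $d=2$ and round bumps at the boundary for $d\ge3$.

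## 3. Data-driven localisation

For the moment let $(\mathcal Z,\mu)$ be any standard Borel probability space. Let $\mathcal H$ be a separable real Hilbert space of measurable functions with continuous point evaluations. We assume that $\mathcal H$ contains the constants and embeds continuously and injectively in $\mathbb L^2(\mu)$. Put
$$\|h\|_{(\tau)}^2:=\|h\|_2^2+\tau\|h\|_{\mathcal H}^2,\qquad\ell_\tau(z):=\sup\{h(z)^2:\|h\|_{(\tau)}\le1\}.$$
The function $\ell_\tau$ is known as the leverage function, see [1]. The ratio $\ell_\tau(z)/n$ controls the variance at $z$ of a spectral cut-off estimator. We call $\mathcal H$ *admissible* if, in addition, there are $\kappa\in(0,1)$ and $C$ with
$$\int\ell_\tau h^2\,d\mu\le C\tau^{\kappa-1}\|h\|_{(\tau)}^2\qquad\text{for all }h\in\mathcal H,\ 0<\tau\le1.\tag{3.1}$$
The local variance may thus be unbounded, provided that elements of $\mathcal H$ cannot concentrate where it is large.

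**Theorem 3.1 (Equivalence criterion).** *Let $\mathcal H$ be admissible, and let $\mathcal D$ be a bounded subset of $\mathcal H$ consisting of $\mu$-densities with values in $[c_0,C_0]$ almost everywhere. Then $n$ independent observations from $\rho\in\mathcal D$ are asymptotically equivalent to the observation of $dY=2\sqrt\rho\,d\mu+n^{-1/2}dW$.*

The proof localises with an estimator that selects spectral blocks separately at each point $z$. The geometry of tomography enters through the next result.

**Theorem 3.2 (Admissibility in tomography).** *Let $p\ge2$ and $\beta>\beta^*(d,p)$. Then $T$ maps $B^\beta_{p,q}$ continuously into an admissible space on $(\mathcal Z,\mu)$.*

## 4. Appendix

### 4.1. Useful inequalities

**Lemma 4.1 (Matrix Chernoff inequality, [22, Theorem 1.1]).** *Let $X$ be a finite sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, and let $\mathbb EX\succeq aI$. Then $X\succeq\frac a2I$ with probability at least $1-De^{-a/(8b)}$.*

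By binomial approximation the lemma also holds for sums over a finite Poisson process. A fixed positive semidefinite summand of any norm may be included, by cutting it into small pieces.

**Lemma 4.2 ([21, Theorem 7.32.2]).** *The Gegenbauer polynomials $C_l$ of index $d/2$, normalised by $C_l(1)=1$, satisfy $|C_l(u)|\lesssim(1+l\psi)^{-d/2}$.*

Stein's extension operator [20, Chapter VI] is bounded on all Sobolev spaces $W^{j,p}$, $j\ge0$, $1\le p\le\infty$, and by interpolation on all $B^\beta_{p,q}$. For a function $g$ on $\mathbb B$, we write $g_m$, $m\in\{1,2,4,\dots\}$, for the Littlewood–Paley pieces of its extension. The spectrum of $g_m$ lies in $\{|t|\le2m\}$, and $\|g\|_{B^\beta_{p,\infty}}\asymp\sup_mm^\beta\|g_m\|_{\mathbb L^p(\mathbb R^d)}$.

We also use the interpolation inequality, for integers $j>\beta$, and Jackson's inequality, which follows from [5] by interpolation:
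$$\|g\|_{B^\beta_{p,q}}\lesssim\|g\|_p^{1-\beta/j}\|g\|_{W^{j,p}}^{\beta/j},\qquad\Big\|\sum_{i>k}\mathrm{pr}_ig\Big\|_2\lesssim k^{-\beta}\|g\|_{B^\beta_{2,\infty}}.\tag{4.1}$$

### 4.2. Proofs of Section 2

**Proof of Theorem 2.1.** Since $T$ is an average, $c_0\le Tf\le C_0$. For $p\ge2$ the claim therefore follows from Theorems 3.1 and 3.2.

For $p<2$, the inequality $\|f_m\|_2^2\le\|f_m\|_p^p\|f_m\|_\infty^{2-p}$ shows that $\mathcal F$ is bounded in $B^{\beta p/2}_{2,\infty}$. Since $\beta^*(d,p)=\frac2p\beta^*(d,2)$, the case $p=2$ applies. ∎

**Proof of Theorem 2.2.** We reduce the claim to the construction of a Gaussian prior. The reduction is the next lemma, which is proved afterwards.

**Lemma 4.3.** *Fix $\varepsilon>0$. For each large $n$, let $\xi$ be a centred Gaussian random element of $C^\infty(\mathbb B)$ and let $E\subset\mathcal Z$. Put $h=T\xi$ and $M=n\mu(E)$. Assume that*

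*(i) $\mathbb Eh(z)^2\asymp1$ on $E$, and $\int(\mathbb Eh^2)^2d\mu\lesssim\mu(E)\log n$;*

*(ii) $\mathbb E(\int hv\,d\mu)^2\lesssim n^{-1-\varepsilon}\|v\|_2^2$ for all $v\in\mathbb L^2(\mu)$;*

*(iii) $1+\mathbb E\|\xi\|_\infty+\mathbb E\|\xi\|_{B^\beta_{p,q}}\lesssim n^{-\varepsilon}\sqrt M$, and $\mathbb E\|\xi\|_{C^1}\le n^{O(1)}$.*

*Then $\liminf_n\delta(\mathcal G_n,\mathcal E_n)\ge1/2$.*

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. We take $\varepsilon$ small. The scale $l$ below is a power of $n$, so the bound on the $C^1$-norm is always clear.

In the first two constructions $\xi=\sum_{i\le I}\zeta_i\varphi_i$ with independent standard normal $\zeta_i$. The $\varphi_i$ have disjoint supports near points $e_i\in\mathbb S^{d-1}$ of mutual distance at least $3/l$. Such points exist for $I\le cl^{d-1}$. Each $|\varphi_i|$ will be bounded below on some cap $\{x\in\mathbb B:\langle x,e\rangle\ge1-cl^{-2}\}$.

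Let $E$ be the set of discs contained in one of these $I$ caps. Up to constants, a disc lies in the cap at $e$ exactly when $\psi\lesssim1/l$ and $|\operatorname{sign}(u)s-e|\lesssim1/l$. Hence
$$\mu(E)\asymp Il^{-2d},\qquad\mathbb Eh^2=\sum_i(T\varphi_i)^2\asymp1\text{ on }E.\tag{4.2}$$
When applying (1.1), we use that at $z=(s,\langle s,x\rangle)$
$$\psi^2\ge\max\{1-|x|,\ \sin^2\angle(s,x)\}.\tag{4.3}$$

*Round bumps, $d\ge3$.* Let $l^{2d-1}=n^{1+\varepsilon}$, so that $M\asymp n^{-\varepsilon}I/l$. With the spherical Laplacian $\Delta_{\mathbb S}=\sum_{j<k}(x_j\partial_k-x_k\partial_j)^2$, put
$$\varphi_i^0(x)=\chi(l|x-e_i|),\qquad\varphi_i=l^{-2d}\Delta_{\mathbb S}^d\varphi_i^0.$$
Then $|\nabla^j\varphi_i|\lesssim l^j$. After rescaling by $l$, the restriction of $\varphi_i$ to the sphere converges smoothly to $\Delta^d\chi(|\cdot|)$ on $\mathbb R^{d-1}$, which is not identically zero. So the required cap exists.

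The operator $\Delta_{\mathbb S}$ commutes with $\mathrm{pr}_k$ and has norm at most $(k+d)^2$ on its range. Splitting (1.2) at $k=l$ therefore gives
$$\Big\|T\sum c_i\varphi_i\Big\|_2^2\lesssim l^{1-d}\Big(\Big\|\sum c_i\varphi_i\Big\|_2^2+\Big\|\sum c_i\varphi_i^0\Big\|_2^2\Big)\lesssim l^{1-2d}\sum c_i^2.$$
By duality this is (ii).

Next, $|T\varphi_i|\lesssim(1+l\psi)^{1-d}$ and $\sum_iT|\varphi_i|\lesssim1$. By (1.1), (4.3) and $d\ge3$,
$$\int(\mathbb Eh^2)^2d\mu\lesssim\sum_i\int(1+l\psi)^{2-2d}\,T|\varphi_i|\,d\mu\lesssim\sum_i\int\frac{l^{1-d}|\varphi_i(x)|}{1+l^2(1-|x|)}\,\lambda(dx)\lesssim Il^{-2d}\log l.$$
This proves (i).

Finally, $\mathbb E\|\xi\|_\infty\lesssim\sqrt{\log n}$, and (4.1) gives $\mathbb E\|\xi\|_{B^\beta_{p,q}}\lesssim l^\beta(Il^{-d})^{1/p}\sqrt{\log n}$. So (iii) holds with $I\asymp l^{d-1}$ if $\beta<d/2-1+1/p$, and with $I\asymp ln^{4\varepsilon}$ if $\beta<(d-1)/p$.

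*Thin caps, $d=2$.* Let $l^4=n^{1+\varepsilon}$, so that $M\asymp n^{-\varepsilon}I$. Put $\varphi_i(x)=\chi(l^2(1-\langle x,e_i\rangle))$. These functions are supported in the ring $R=\{1-l^{-2}\le|x|\le1\}$, and $T\mathbf 1_R\lesssim(1+l\psi)^{-2}$. For $g$ supported in $R$, the Cauchy–Schwarz inequality, (1.1) and (4.3) give
$$\|Tg\|_2^2\le\int T\mathbf 1_R\,T(g^2)\,d\mu\lesssim l^{-1}\|g\|_2^2.$$
Since $\|\varphi_i\|_2^2\lesssim l^{-3}$, this proves (ii). It also gives $\int\mathbb Eh^2d\mu\lesssim Il^{-4}$, which implies (i) because $\mathbb Eh^2\le1$.

By (4.1), $\mathbb E\|\xi\|_{B^\beta_{p,q}}\lesssim l^{2\beta}(Il^{-3})^{1/p}\sqrt{\log n}$. So (iii) holds with $I\asymp l$ if $\beta<1/4+1/p$, and with $I\asymp n^{4\varepsilon}$ if $\beta<3/(2p)$.

*Interior waves, $d=2$.* Let $l^2=n^{1+\varepsilon}$ and $E=\{|u|\le1/8\}$, so that $M\asymp n$. Put $\xi=\chi_0\Gamma$ with $\chi_0=\chi(2|\cdot|)$, where $\Gamma$ is the stationary Gaussian field with spectral density $l^{-1}\mathbf 1\{l\le|t|\le2l\}$. If $\chi_z$ is the restriction of $\chi_0$ to the line $z$, then
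$$\mathbb E\,\mathcal R[\xi](z)^2=l^{-1}\int_{l\le|t|\le2l}|\widehat{\chi_z}(\langle t,s^\perp\rangle)|^2dt.$$
This is bounded by Plancherel's identity and vanishes for $|u|\ge1/2$. On $E$ the strip $|\langle t,s^\perp\rangle|\le1$ bounds it below. So (i) holds.

By [15, Theorem II.5.1], $\|T(\chi_0g)\|_2\lesssim\|g\|_{H^{-1/2}(\mathbb R^2)}$. Hence $\int hv\,d\mu=\int\Gamma G\,dx$ for a function $G$ with $\|G\|_{H^{1/2}}\lesssim\|v\|_2$. The variance of this integral is $O(l^{-2}\|v\|_2^2)$, which is (ii).

Derivatives of $\xi$ of order $j$ have standard deviation $O(l^{j+1/2})$. The Gagliardo–Nirenberg inequality with a large exponent gives $\mathbb E\|\xi\|_{C^j}\lesssim l^{j+1/2}n^\varepsilon$. So (iii) holds if $\beta<1/2$.

The three constructions together cover every $\beta<\beta^*(d,p)$. ∎

**Proof of Lemma 4.3.** By (ii), $\int\xi\,d\lambda=\int h\,d\mu$ has variance $O(1/n)$. Subtracting it from $\xi$ preserves (i)–(iii), so we may assume that it vanishes. Put $a=\sqrt{\log n/M}$ and $f=1+a\xi$. By (iii), $a\|\xi\|_\infty\to0$ in probability and $\mathbb P(f\in\mathcal F)\to1$. We use the law of $f$, conditioned on $\mathcal F$, as the prior. The conditioning changes all probabilities by $o(1)$.

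Let $Z=n\int_Eh^2d\mu$, so that $\mathbb EZ\asymp M$. A decision is a list of at most $2M$ points $z_i\in E$. It *succeeds* if $\sum_ih(z_i)>a\,\mathbb EZ/2$.

In $\mathcal E_n$, list the observations that fall in $E$. With probability tending to one there are at most $2M$ of them. Given $\xi$, the sum of $h$ over them has mean $n\int_Eh\,d\mu+aZ$ and variance at most $C_0Z$. By (ii), both $n\int_Eh\,d\mu$ and the Gaussian quadratic form $Z$ have variance $O(M)$. The sum is thus $a\,\mathbb EZ+O_{\mathbb P}(\sqrt M)$. Since $aM=\sqrt{M\log n}$, the decision succeeds with probability tending to one.

In $\mathcal G_n$, replace the drift $2\sqrt{1+ah}$ by $2+ah$. The two differ by at most $a^2h^2$, and $na^4\,\mathbb E\|h\|_4^4\lesssim\log^3n/M\to0$ by (i). So the joint law of parameter and data changes by $o(1)$ in total variation.

In the linear model put $\hat h=\mathbb E[h\mid Y]$. Then $h-\hat h$ is symmetric and independent of $Y$. Let $K_z=\mathbb E[h(z)h(\cdot)]$. For $z\in E$, (i) and (ii) give $\|K_z\|_2^2\lesssim n^{-1-\varepsilon}$. The covariance of $\sqrt nY$ dominates the identity, so
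$$\mathbb E\hat h(z)^2\le na^2\|K_z\|_2^2\lesssim a^2n^{-\varepsilon}.$$
Moreover $\hat h=T\,\mathbb E[\xi\mid Y]$, and $|Tg(z)-Tg(z')|\lesssim\|g\|_{C^1}|z-z'|^{1/2}$ for all $g$. A union bound over a net of polynomial size gives $\sup_E|\hat h|=o_{\mathbb P}(a)$.

Outside an event of probability $o(1)$, success therefore requires $\sum_i(h-\hat h)(z_i)>0$. For every randomised decision rule this has probability at most $1/2$. The difference between the two success probabilities bounds $\delta(\mathcal G_n,\mathcal E_n)$ from below. ∎

**Proof of Theorem 2.3.** Let $l^{2d}=n$, $\varphi(x)=\chi(l^2(1-x_d))$ and $g(x)=c(\varphi(x)-\varphi(-x))$. By (4.1), $\|g\|_{B^\beta_{p,q}}\lesssim cl^{2\beta-(d+1)/p}$. Hence $1+g\in\mathcal F$ for a small fixed $c>0$. As in (4.2), $Tg=c$ on a set of measure at least of order $1/n$.

A disc of radius $\psi\ge C/l$ meets the support of $\varphi$ in a set of diameter $O(1/l)$ that lies within $O(l^{-2}\psi^{-1})$ of its rim. So $T\varphi\lesssim(1+l\psi)^{-d}$. By (1.1) and (4.3), $\|Tg\|_2^2\lesssim l^{-d-1}l^{1-d}=1/n$.

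For a pair of laws let $H(t)=\int dP_1^t\,dP_0^{1-t}$ and $F(t)=-\log H(t)/(t(1-t))$, where $0<t<1$. For the parameters $1$ and $1+g$ in $\mathcal E_n$, Taylor's formula gives
$$F(t)=n\int\Phi_t(Tg)\,d\mu+o(1)=O(1),\qquad\Phi_t(x)=\int_0^x(x-y)(1+y)^{t-2}dy.$$
For $x\ne0$, $\Phi_t(x)$ is strictly convex in $t$. Thus $F(\frac14)+F(\frac34)-2F(\frac12)$ stays bounded away from zero. In a Gaussian shift, $F$ is constant.

Markov kernels cannot decrease $H(t)$, and $H(t)$ is uniformly continuous in total variation. So $H(t)$ is uniformly continuous with respect to $\Delta$, and $\Delta(\mathcal E_n,\mathcal G_n')$ cannot tend to zero along any subsequence. ∎

### 4.3. Proofs of Section 3

**Proof of Theorem 3.1.** Write again $\mathcal E_n$ and $\mathcal G_n$ for the two experiments. Let $\mathcal P_n$ be the experiment of a Poisson process with intensity $n\rho\mu$. In $\mathcal P_n$ and $\mathcal G_n$ we allow real $n\ge2$. Put $\varepsilon=\kappa/16$.

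Since $h^2\le\ell_\tau\|h\|_{(\tau)}^2$, condition (3.1) gives
$$\|h\|_4^4\lesssim\tau^{\kappa-1}\|h\|_{(\tau)}^4,\qquad0<\tau\le1.\tag{4.4}$$
Let $\phi(z)\in\mathcal H$ represent evaluation at $z$. For $\rho_1\in\mathcal D\cup\{1\}$, define the operator $\Sigma=\int\phi\otimes\phi\,\rho_1^{-1}d\mu$ on $\mathcal H$. Then
$$\langle\Sigma h,h\rangle_{\mathcal H}=\|h/\sqrt{\rho_1}\|_2^2,\qquad\|(\Sigma+\tau)^{-1/2}\phi(z)\|_{\mathcal H}^2\asymp\ell_\tau(z).$$
Taking $h=1$ and $\tau=1$ in (3.1) shows $\operatorname{tr}\Sigma\lesssim1$. All constants are uniform in $\rho_1$.

Let $P$ project onto the span $V$ of the eigenvectors of $\Sigma$ with eigenvalue at least $n^{-2}$. Then $\dim V\lesssim n^2$ and $\|h-Ph\|_2\lesssim\|h\|_{\mathcal H}/n$. Define
$$h_\tau=\tau(\Sigma+\tau)^{-1}Ph,\qquad\varpi(d\tau)=\frac{\mathbf 1\{\tau\ge n^{-4}\}\,d\tau}{\tau\sqrt{1+\tau}},\qquad\|h\|_*=\|h\|_4+\int\|h_\tau\|_4\,\varpi(d\tau).$$
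The norm $\|\cdot\|_*$ depends on $n$ and $\rho_1$, and $\varpi$ has mass $O(\log n)$. We need two lemmata, whose proofs follow this one.

**Lemma 4.4.** *For each $\rho_1$ there is an estimator $\hat\rho$ in $\mathcal P_{n/2}$, with values in a fixed countable subset of $\mathcal D$, such that $\sup_{\rho\in\mathcal D}\mathbb E\|\hat\rho-\rho\|_*\lesssim n^{-1/4-2\varepsilon}\log^3n$.*

**Lemma 4.5.** *Uniformly in $\rho_0,\rho_1\in\mathcal D$, we have $\Delta(\mathcal P_n,\mathcal G_n)\lesssim n^{-\varepsilon}$ on*
$$\mathcal D(\rho_0,\rho_1):=\{\rho\in\mathcal D:\ \|\rho-\rho_1\|_4\le n^{-1/4-\varepsilon},\ \|\rho-\rho_0\|_*\le n^{-1/4-\varepsilon}\}.$$

Write $\mathcal P_{2n}=\mathcal P_n\otimes\mathcal P_n$ and split the first factor into halves. Lemma 4.4 with weight $1$ yields $\hat\rho_1$ from the first half. With weight $\hat\rho_1$ it yields $\hat\rho_0$ from the second half. Then $\rho\in\mathcal D(\hat\rho_0,\hat\rho_1)$ with probability $1-O(n^{-\varepsilon/2})$. Applying the kernels of Lemma 4.5 to the second factor gives
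$$\Delta(\mathcal P_{2n},\mathcal P_n\otimes\mathcal G_n)\lesssim n^{-\varepsilon/2}.$$

Fix $k_0\ge2$ and choose $k=2^{-j}n\in[k_0,2k_0)$. Iterating the last bound gives
$$\Delta(\mathcal P_n,\mathcal P_k\otimes\mathcal G_{n-k})\lesssim k_0^{-\varepsilon/2}.$$
Since $\Sigma$ is compact, $\{\sqrt\rho:\rho\in\mathcal D\}$ is totally bounded in $\mathbb L^2(\mu)$. So $\sqrt\rho$ has a uniformly consistent projection estimator in $\mathcal G_{n-k}$. As $k$ stays bounded, both $\mathcal P_k$ and $\mathcal G_k$ can be simulated from this estimator with error $o(1)$. Since $\mathcal G_k\otimes\mathcal G_{n-k}$ is equivalent to $\mathcal G_n$, we get $\limsup_n\Delta(\mathcal P_n,\mathcal G_n)\lesssim k_0^{-\varepsilon/2}$. Letting $k_0\to\infty$ shows $\Delta(\mathcal P_n,\mathcal G_n)\to0$.

Finally let $n_\pm=n\pm n^{1/2+\varepsilon}$. Discarding observations shows that $\delta(\mathcal P_{n_+},\mathcal E_n)\to0$ and $\delta(\mathcal E_n,\mathcal P_{n_-})\to0$. Simulating additional points from the estimator of Lemma 4.4 shows that
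$$\delta(\mathcal P_{n_-},\mathcal P_{n_+})\lesssim\sqrt{n_+-n_-}\,\sup_\rho\mathbb E\|\hat\rho-\rho\|_2\to0.$$
Hence $\Delta(\mathcal E_n,\mathcal P_n)\to0$. ∎

**Proof of Lemma 4.4.** We first estimate $v=G(\Sigma)\rho$ for a given function $G$ with $|G|\le1$. Let $e_k$ be the eigenvectors of $\Sigma$, orthonormal in $\mathbb L^2(\mu/\rho_1)$, with eigenvalues $a_k$. Thus $\|e_k\|_{\mathcal H}^2=1/a_k$.

Put $\tau_j=2^{-j}$, $I_0=\{k:a_k>1/2\}$ and $I_j=\{k:\tau_j/2<a_k\le\tau_j\}$ for $j\ge1$. Let $v_j$ be the component of $v$ in block $I_j$, and let $K_j=\sum_{k\in I_j}e_k^2$. On the span of a block, $\|\cdot\|_{(\tau_j)}\lesssim\|\cdot\|_2$. Hence $K_j\lesssim\ell_{\tau_j}$. Also $\|v_j\|_2^2\lesssim\tau_j$ and $\#I_j\lesssim1/\tau_j$. So (3.1) yields
$$\int K_jv_j^2\,d\mu\lesssim\tau_j^\kappa,\qquad\int K_j^2\,d\mu\lesssim\tau_j^{\kappa-2}.$$

Split the process into $r$ independent parts, where $r$ is the least odd integer above $2\log_2n+4$. Each part, with points $z_i$, gives the unbiased estimator
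$$\frac{2r}n\sum_i\sum_{k\in I_j}G(a_k)e_k(z)\frac{e_k(z_i)}{\rho_1(z_i)}$$
of $v_j(z)$. Its variance is at most $s_j(z)^2:=2rC_0K_j(z)/(c_0n)$. By Chebyshev's inequality, the median $\tilde v_j$ of these $r$ estimators satisfies $\mathbb P(|\tilde v_j-v_j|>ts_j)\le(2/t)^r$ at each $z$.

Let $\hat v_j=\operatorname{sign}(\tilde v_j)(|\tilde v_j|-4s_j)_+$. Then
$$|\hat v_j-v_j|\le\min\{|v_j|,8s_j\}+|\tilde v_j-v_j|\,\mathbf 1\{|\tilde v_j-v_j|>4s_j\}.$$
For $\tau_j\ge1/n$ it follows that
$$\mathbb E\|\hat v_j-v_j\|_4^4\lesssim r^2\min\Big\{\frac{\tau_j^\kappa}n,\frac{\tau_j^{\kappa-2}}{n^2}\Big\}+\frac{r^2}{n^2}\lesssim r^2n^{-1-\kappa/2}.$$
By (4.4) with $\tau=1/n$, the blocks with $\tau_j<1/n$ together have $\mathbb L^4$-norm $O(n^{-(1+\kappa)/4})$. So $\hat v=\sum_{\tau_j\ge1/n}\hat v_j$ satisfies
$$\mathbb E\|\hat v-v\|_4\lesssim n^{-1/4-2\varepsilon}\log^{3/2}n.$$

We thus have estimators $\hat v^{(0)}$ of $\rho$ and $\hat v^{(\tau)}$ of $\tau(\Sigma+\tau)^{-1}P\rho$. Let $\hat\rho$ minimise
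$$h\mapsto\|\hat v^{(0)}-h\|_4+\int\|\hat v^{(\tau)}-h_\tau\|_4\,\varpi(d\tau)$$
up to $1/n$ over a countable $\mathcal H$-dense subset of $\mathcal D$. The triangle inequality gives the claim. ∎

**Proof of Lemma 4.5.** For $\rho\in\mathcal D(\rho_0,\rho_1)$ put $h=\rho-\rho_0$ and $x=Ph$. Let $v(z)=P\phi(z)/\rho_0(z)$, and restrict $\Sigma$ to $V$. The following estimate is proved afterwards.

**Lemma 4.6.** *Let $0<\nu\le n^2$ and $y\in[0,1]$. Let $(z_i)$ be a Poisson process with intensity $\nu(\rho_0+yh)\mu$, and let $\hat\Sigma=\nu^{-1}\sum_iv(z_i)\otimes v(z_i)$. Then*
$$\nu\,\mathbb E\|(\hat\Sigma^{1/2}-\Sigma^{1/2})x\|_{\mathcal H}^2\lesssim n^{-4\varepsilon}\big(\nu/n+\min\{1,\nu\}\big).$$

We realise both experiments on one space. Under $\mathbb P_0$, let $z_1,\dots,z_N$ be a Poisson process with intensity $n^2\rho_0\mu$, known at time zero. Attach to its points independent Brownian motions $B_i$, started at $1/n$, with exit times $\theta_i$ from $(0,1)$. Let $B'$ be an independent standard Brownian motion in $V$, and write $\mathbf B=(B_1,\dots,B_N,B')$.

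*The Poisson experiment.* The points with $B_i(\theta_i)=1$ form a Poisson process with intensity $n\rho_0\mu$. Define
$$\frac{d\mathbb P_h}{d\mathbb P_0}=\prod_i\Big(1+\frac{h(z_i)}{\rho_0(z_i)}B_i(\theta_i)\Big).$$
This is the likelihood ratio of $\mathcal P_n$ evaluated at those points. By sufficiency, $(\mathbb P_h)$ is equivalent to $\mathcal P_n$.

The density process is the same product with $B_i(t\wedge\theta_i)$. So under $\mathbb P_h$ the initial points have intensity $n^2(\rho_0+h/n)\mu$, and $B_i$ has drift
$$b_i(t)=\mathbf 1\{t<\theta_i\}\frac{h(z_i)}{\rho_0(z_i)+h(z_i)B_i(t)}.$$
The points with $\theta_i>t$ form a Poisson process with intensity $\nu_t(\rho_0+y_th)\mu$ for some $y_t\in[0,1]$. Here $\nu_t=n^2\mathbb P_0(\theta>t)$ for a generic exit time $\theta$. Since $\mathbb E_0\theta=(n-1)/n^2$ and $\theta$ has an exponential tail,
$$\int_0^\infty\nu_t\,dt=n-1,\qquad\int_0^\infty\min\{1,\nu_t\}\,dt\lesssim\log n.\tag{4.5}$$

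*The Gaussian experiment.* Define $A_t:V\to\mathbb R^N\oplus V$ by
$$A_tw=\big((\mathbf 1\{t<\theta_i\}\langle v(z_i),w\rangle_{\mathcal H})_{i\le N},\,0\big),$$
and let $M_t=A_t^*A_t$. Write $A_t=J_tM_t^{1/2}$ with an isometry $J_t$, setting $J_tw=(0,w)$ on $\ker M_t$. The process $J_t$ is adapted and does not depend on $h$. By Lévy's theorem, $\tilde B=\int J_t^*\,d\mathbf B_t$ is a standard Brownian motion in $V$ under $\mathbb P_0$. Put
$$\frac{d\mathbb Q_h}{d\mathbb P_0}=\exp\Big(\int_0^\infty\sqrt{\nu_t}\,\langle\Sigma^{1/2}x,d\tilde B_t\rangle_{\mathcal H}-\frac{n-1}2\langle\Sigma x,x\rangle_{\mathcal H}\Big).$$
By sufficiency, $(\mathbb Q_h)$ is equivalent to observing $\sqrt{n-1}\,x/\sqrt{\rho_1}$ in unit white noise. The experiment $\mathcal G_n$ is equivalent to observing
$$2\sqrt n(\sqrt\rho-\sqrt{\rho_0})=2\sqrt n\,h/(\sqrt\rho+\sqrt{\rho_0})$$
in unit white noise. Up to a constant, the $\mathbb L^2$-distance between the two signals is at most
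$$\sqrt n\,\|h\|_4\big(\|\rho-\rho_1\|_4+\|\rho_0-\rho_1\|_4\big)+n^{-1/2}\lesssim n^{-2\varepsilon}.$$

*Comparison.* Under $\mathbb Q_h$, the initial points have the same law as under $\mathbb P_0$, and $\mathbf B$ has drift $J_t(\nu_t\Sigma)^{1/2}x$. The initial laws under $\mathbb P_h$ and $\mathbb Q_h$ have Kullback–Leibler divergence $O(\|h\|_2^2)$. Moreover
$$|b_i(t)-(A_tx)_i|\lesssim\mathbf 1\{t<\theta_i\}\,(h^2+|h-x|)(z_i).$$
Girsanov's theorem, Lemma 4.6 and (4.5) give
$$\mathrm{KL}(\mathbb P_h,\mathbb Q_h)\lesssim\|h\|_2^2+n\|h\|_4^4+n\|h-x\|_2^2+\int_0^\infty\mathbb E_h\big\|\big(M_t^{1/2}-(\nu_t\Sigma)^{1/2}\big)x\big\|_{\mathcal H}^2\,dt\lesssim n^{-4\varepsilon}\log n.$$
Pinsker's inequality finishes the proof. ∎

**Proof of Lemma 4.6.** We always have
$$\|(\hat\Sigma^{1/2}-\Sigma^{1/2})x\|_{\mathcal H}^2\le2\langle(\hat\Sigma+\Sigma)x,x\rangle_{\mathcal H}.\tag{4.6}$$
The right side has mean $O(\|h\|_2^2)=O(n^{-1/2})$, which settles the case $\nu\le n^{1/4}$. Now let $\nu>n^{1/4}$ and $\tau_0=\nu^{-1-\kappa}\ge n^{-4}$.

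We first bound $\hat\Sigma$ from below. Discard the points with $\ell_{\tau_0}(z_i)>K\tau_0^{\kappa-1}$. By (3.1), this reduces $\mathbb E\hat\Sigma$ by at most $O(1/K)(\Sigma+\tau_0)$. For a large constant $K$, the remaining expectation plus $\tau_0$ therefore dominates $2c(\Sigma+\tau_0)$, with a constant $c\in(0,1)$. After conjugation by $(\Sigma+\tau_0)^{-1/2}$, each remaining summand has norm $O(\tau_0^{\kappa-1}/\nu)=O(\nu^{-\kappa^2})$. By Lemma 4.1, the event
$$\Omega=\{\hat\Sigma+\tau\succeq c(\Sigma+\tau)\text{ for all }\tau\ge\tau_0\}$$
fails with probability smaller than any power of $n$. By (4.4), the right side of (4.6) has a bounded second moment. So $\Omega^c$ is negligible.

The integral formula for the square root gives
$$(\hat\Sigma^{1/2}-\Sigma^{1/2})x=\frac1\pi\int_0^\infty D_\tau\frac{d\tau}{\sqrt\tau},$$
where
$$D_\tau=\tau\big[(\Sigma+\tau)^{-1}-(\hat\Sigma+\tau)^{-1}\big]x=(\hat\Sigma+\tau)^{-1}(\hat\Sigma-\Sigma)h_\tau.$$
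Since $\|D_\tau\|_{\mathcal H}\le\|x\|_{\mathcal H}$, the range $\tau\le\tau_0$ contributes $O(\sqrt{\tau_0})$. For $\tau\ge\tau_0$ put $\tau'=\min\{\tau,n^{-1/2}\}$. On $\Omega$,
$$\|D_\tau\|_{\mathcal H}\lesssim\frac{\|R_\tau\|_{\mathcal H}}{\sqrt{\tau(1+\tau)}},\qquad R_\tau:=(\Sigma+\tau')^{-1/2}(\hat\Sigma-\Sigma)h_\tau.$$

We have $(\mathbb E\hat\Sigma-\Sigma)h_\tau=\int e\,h_\tau P\phi\,d\mu$ with $e=(\rho_0+yh)/\rho_0^2-1/\rho_1$. Hence
$$\|\mathbb ER_\tau\|_{\mathcal H}\lesssim\|eh_\tau\|_2\lesssim n^{-1/4-\varepsilon}\|h_\tau\|_4.$$
Further, $\|h_\tau\|_{\mathcal H}\lesssim1$ and $\|h_\tau\|_2^2\lesssim\min\{\tau,\|h\|_2^2\}\le\tau'$. So (3.1) gives
$$\mathbb E\|R_\tau-\mathbb ER_\tau\|_{\mathcal H}^2\lesssim\nu^{-1}\int\ell_{\tau'}h_\tau^2\,d\mu\lesssim\nu^{-1}n^{-\kappa/2}.$$
By Minkowski's inequality, the contribution of $\Omega$ is at most a constant times
$$\nu\tau_0+\nu n^{-1/2-2\varepsilon}\|h\|_*^2+n^{-\kappa/2}\log^2n\lesssim n^{-4\varepsilon}(1+\nu/n).\qquad∎$$

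**Proof of Theorem 3.2.** Since $p\ge2$ and $\beta>\beta^*$, we can choose $1/2<\alpha<\alpha'<\beta$ and $\omega\ge0$ such that
$$\gamma:=\alpha+\frac\omega2>\max\Big\{\frac{d+1}4,\frac{d-1}2\Big\}.\tag{4.7}$$
Here $\omega=0$ if $p=2$, and $\omega<1-2/p$ otherwise. Define
$$w_m(x)=1+\big(|1-|x||+1/m\big)^{-\omega},\qquad N_m(g)^2=\int_{\mathbb R^d}g_m^2w_m\,dx,\qquad[g]=\sup_mm^\alpha N_m(g).$$
Let $\mathcal K$ be the Hilbert space of functions on $\mathbb B$ with $\|g\|_{\mathcal K}^2=\sum_mm^{2\alpha'}N_m(g)^2<\infty$. Hölder's inequality gives $N_m(g)\lesssim\|g_m\|_2+\|g_m\|_p$. So $B^\beta_{p,q}$ embeds in $\mathcal K$.

Let $\mathcal H=T\mathcal K$ with the transported norm, which is well defined because $T$ is injective. We need two lemmata, proved below.

**Lemma 4.7.** *Let $\pi$ be a probability measure on $\{1-t\le|x|\le1\}$ that gives mass at most $\theta$ to each ball of radius $1/m$. Then, for each fixed $k\ge0$,*
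$$\|\nabla^kg_m\|_{\mathbb L^2(\pi)}\lesssim m^{k+d/2}\theta^{1/2}\min\big\{\|g\|_2,\ m^{-\gamma}(1+mt)^{\omega/2}[g]\big\}.$$

In particular $|Tg_m(z)|\lesssim\psi^{(1-d)/2}m^{1/2-\alpha}[g]$. So $Tg(z)=\sum_mTg_m(z)$ defines continuous point evaluations on $\mathcal H$.

**Lemma 4.8 (Boundary estimate).** *There is $A_0$ such that $\|Tg\|_2\le1$ and $[g]\le A$, with $A\ge A_0$, imply*
$$Tg(z)^2\lesssim A^2+A\psi^{-d}\log^2A\quad\text{for all }z,\qquad\int\psi^{-d}(Tg)^2d\mu\lesssim A\log A.$$

By (1.2) and (4.1), $\|g\|_2\lesssim k^{(d-1)/2}\|Tg\|_2+k^{-\alpha}[g]$ for all $k\ge1$. Hence, for $A\ge1$,
$$\|Tg\|_2\le1,\ [g]\le A\quad\Longrightarrow\quad\|g\|_2\lesssim A^\eta,\qquad\eta:=\frac{d-1}{2\alpha+d-1}<1.\tag{4.8}$$

Now let $\|Tg\|_{(\tau)}\le1$. Then $[g]\le\|g\|_{\mathcal K}\le\tau^{-1/2}$. Since $w_m\le2m$, (4.8) gives
$$N_m(g)\lesssim\min\{m^{-\alpha'}\tau^{-1/2},\ m^{1/2}\tau^{-\eta/2}\}.$$
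A weighted geometric mean of the two bounds yields $[g]\le A:=C\tau^{\kappa-1/2}$, for some $\kappa\in(0,1/2)$ and $C\ge A_0$.

The first bound of Lemma 4.8 thus holds for $\ell_\tau$. The second holds for every $h=Tg$ with $\|h\|_{(\tau)}\le1$. For such $h$,
$$\int\ell_\tau h^2d\mu\lesssim A^2\log^3A\lesssim\tau^{\kappa-1}.$$
This is (3.1). ∎

**Proof of Lemma 4.7.** The function $g_m$ is reproduced by convolution with a Schwartz function at scale $1/m$. Also $w_m(x)\le(1+m|x-y|)w_m(y)$. By the Cauchy–Schwarz inequality,
$$w_m(x)|\nabla^kg_m(x)|^2\lesssim m^{2k+d}\int\frac{g_m(y)^2w_m(y)}{(1+m|x-y|)^{d+1}}\,dy.$$
The same holds with $w_m$ replaced by $1$. Integrate with respect to $\pi$. We have $\int(1+m|x-y|)^{-d-1}\pi(dx)\lesssim\theta$, and $1/w_m\le m^{-\omega}(1+mt)^\omega$ on the support of $\pi$. This gives both bounds. ∎

**Proof of Lemma 4.8.** Since $Tg(-s,-u)=Tg(s,u)$, we may take $u\ge0$. Put $l_0=A^{1/d}$ and $l_1=A^{1/(d-1)}$. Let $b=\sum_mg_m|_{\mathbb S^{d-1}}$ be the boundary value of $g$. The series converges in $\mathbb L^2(\sigma)$ by Lemma 4.7.

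We compare $Tg$ with an average of $b$, bound the spherical harmonics of $b$, and then combine the two.

*Step 1: pushing the disc to the sphere.* Let $y$ be uniform on $\{y\perp s,\ |y|\le\psi\}$. For $t\in[0,1]$ put
$$x_t=y+\big((1-t)u+t\sqrt{1-|y|^2}\big)s,\qquad\tilde Tb(s,u):=\mathbb E\,b(x_1).$$
Then $Tg(s,u)=\mathbb Eg(x_0)$, $1-\psi^2\le|x_t|\le1$ and $|\partial_tx_t|\le\psi^2$. The law of $x_t$ satisfies the hypothesis of Lemma 4.7 with $\theta\lesssim(1+m\psi)^{1-d}$. Using $k=0$ and $k=1$, we get
$$|Tg-\tilde Tb|\lesssim A\sum_m\min\{1,m\psi^2\}\,m^{d/2-\gamma}(1+m\psi)^{(1-d)/2}(1+m\psi^2)^{\omega/2}.$$
At $m=1$, $\psi^{-1}$ and $\psi^{-2}$, the summand has order $\psi^2$, $\psi^{\gamma+1-d/2}$ and $\psi^{2\gamma-(d+1)/2}$. By (4.7) all three exponents are positive. Between these points the summand is comparable to a power of $m$, and beyond them it decays like $m^{1/2-\alpha}$. Therefore
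$$|Tg-\tilde Tb|\lesssim A\quad\text{everywhere}.\tag{4.9}$$

Now let $\psi\le1/l_0$, and let $s$ be uniform as well. The law of $x_t$ is then rotation invariant and carried by $\{|x|\ge1/2\}$, so $\theta\lesssim m^{1-d}$. Using both bounds of Lemma 4.7,
$$\|(Tg-\tilde Tb)(\cdot,u)\|_2\lesssim l_0^{-2}\sum_{m\le l_0}m^{3/2}\|g\|_2+A\sum_{m>l_0}\min\{1,m/l_0^2\}\,m^{1/2-\gamma}(1+m/l_0^2)^{\omega/2}.$$
Since $2\alpha>d-2$, we have $\eta\le1/2+1/d$. So (4.8) gives $\|g\|_2\lesssim A^{1/2}l_0$. In the second sum, the terms at $m=l_0$ and $m=l_0^2$ have order $l_0^{-1/2-\gamma}$ and $l_0^{1-2\gamma}$. Both exponents are below $(1-d)/2$. As $A=l_0^d$, we obtain
$$\|(Tg-\tilde Tb)(\cdot,u)\|_2^2\lesssim l_0A\qquad\text{for }\psi\le1/l_0.\tag{4.10}$$

*Step 2: the boundary value.* Let $\Pi_l$ project onto the spherical harmonics of degree at most $l$. We claim that
$$\|\Pi_lb\|_2^2\lesssim A\min\{l,l_1\}\qquad\text{for }l\ge l_0.\tag{4.11}$$
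Fix an even integer $K>\gamma$. First let $l\in[l_0,l_1]$, and put $\delta=l^{d-2}/A\in[l^{-2},l^{-1}]$.

We construct a radial polynomial that evaluates functions at $r=1$ with resolution $\delta$. Let $l'$ be $\lceil l\rceil$ or $\lceil l\rceil+1$. Put $N=\lceil\delta^{-1/2}\rceil$, $v=(1-r)/\delta$ and
$$Q_0(r)=\delta^{-1}r^{l'}\Big(\frac{\sin(N\arccos r)}{N\sqrt{1-r^2}}\Big)^{4K+4}.$$
This is $r^{l'}$ times an even polynomial of degree $O(l)$. It satisfies $0\le Q_0\lesssim\delta^{-1}(1+v)^{-2K-2}$ on $[0,1]$, and $Q_0\gtrsim\delta^{-1}$ for $v\le c$.

Hence the Gram matrix $(\int_0^1v^{i+j}Q_0\,r^{d-1}dr)_{0\le i,j<K}$ is uniformly positive definite. Replacing $v^j$ by $((1-r^2)/(2\delta))^j=v^j(1-\delta v/2)^j$ changes it by $O(\delta)$. For $A_0$ large, we can therefore multiply $Q_0$ by a polynomial in $(1-r^2)/\delta$, of degree below $K$ and with bounded coefficients, to obtain $Q$ with
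$$|Q|\lesssim\delta^{-1}(1+v)^{-K-2},\qquad\int_0^1(1-r)^iQ(r)r^{d-1}dr=\mathbf 1\{i=0\}\quad\text{for }0\le i<K.$$

Put $\bar b(s)=\int_0^1g(rs)Q(r)r^{d-1}dr$. On the sphere of radius $r$, Lemma 4.7 reads
$$\|(\nabla^kg_m)(r\,\cdot)\|_{\mathbb L^2(\sigma)}\lesssim Ar^{(1-d)/2}m^{k+1/2-\gamma}\big(1+m(1-r)\big)^{\omega/2}.$$
We use Taylor's formula of order $K$ at $r=1$ when $m\delta\le1$, and the bound with $k=0$ otherwise. This gives
$$\|\bar b-b\|_2\lesssim A\sum_m\min\{(m\delta)^K,(m\delta)^{\omega/2}\}\,m^{1/2-\gamma}\lesssim A\delta^{\gamma-1/2}.$$

Let $Y$ be a sum of spherical harmonics whose degrees are at most $l$ and have the parity of $l'$, with $\|Y\|_2=1$. Then $Q(|x|)Y(x/|x|)$ is a polynomial of degree $O(l)$ with $\mathbb L^2$-norm $O(\delta^{-1/2})$. By (1.2) and $\|Tg\|_2\le1$,
$$\Big|\int\bar b\,Y\,d\sigma\Big|\lesssim l^{(d-1)/2}\delta^{-1/2}.$$
Using both parities, we find
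$$\|\Pi_lb\|_2^2\lesssim l^{d-1}/\delta+A^2\delta^{2\gamma-1}=lA\big(1+A\delta^{2\gamma-1}/l\big).$$
The quantity $A\delta^{2\gamma-1}/l$ is monotone in $l$. Its values at the endpoints are $l_0^{d+1-4\gamma}$ and $l_1^{d-1-2\gamma}$. By the two conditions in (4.7), both are at most one. This proves (4.11) for $l\le l_1$.

For larger $l$, apply Lemma 4.7 on the unit sphere to $g_m$ and to $\Delta_{\mathbb S}^{K/2}g_m$. This gives
$$\|b-\Pi_{l_1}b\|_2\lesssim A\sum_m\min\{1,m/l_1\}^Km^{1/2-\gamma}\lesssim Al_1^{1/2-\gamma}\le(l_1A)^{1/2},$$
which completes (4.11).

*Step 3: conclusion.* Let $c_l$ be the zonal polynomial of degree $l$ on $\mathbb S^{d-1}$ with $c_l(1)=1$. By the Funk–Hecke formula, $\tilde T$ multiplies harmonics of degree $l$ by
$$\Lambda_l(u)=(d-1)\psi^{1-d}\int_u^1t\,c_l(t)(1-t^2)^{(d-3)/2}dt.$$
The three-term recurrence writes $tc_l$ as a convex combination of $c_{l+1}$ and $c_{l-1}$. The Gegenbauer differential equation gives
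$$(d-1)\int_u^1c_k(t)(1-t^2)^{(d-3)/2}dt=\psi^{d-1}C_{k-1}(u)\qquad\text{for }k\ge1.$$
So for $l\ge2$, $\Lambda_l$ is a convex combination of $C_l$ and $C_{l-2}$. Lemma 4.2 and $|\Lambda_l|\le1$ yield $|\Lambda_l|\lesssim(1+l\psi)^{-d/2}$ for all $l$.

A spherical polynomial of degree at most $l$ has supremum at most $O(l^{(d-1)/2})$ times its $\mathbb L^2$-norm. Split $b$ at the degrees $l=2^jl_0$, $j\ge0$. By (4.11),
$$|\tilde Tb|\lesssim l_0^{(d-1)/2}(l_0A)^{1/2}+\sum_{l=2^jl_0}(l\psi)^{-d/2}l^{(d-1)/2}(A\min\{l,l_1\})^{1/2}\lesssim A+A^{1/2}\psi^{-d/2}\log A.$$
Together with (4.9), this is the first assertion.

For the second assertion, the region $\psi\ge1/l_0$ contributes at most $l_0^d\|Tg\|_2^2\le A$. On the region $\psi\le1/l_0$ we have $\psi^{-d}d\mu\asymp d\psi\,d\sigma$. There $Tg-\tilde Tb$ contributes $O(A)$ by (4.10). Finally $\int_0^{1/l_0}\Lambda_l^2\,d\psi\lesssim1/\max\{l,l_0\}$, so by (4.11) the contribution of $\tilde Tb$ is at most a constant times
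$$\sum_{l=2^jl_0}l^{-1}\|\Pi_lb\|_2^2\lesssim A\log A.\qquad∎$$
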